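# A Short Proof of When the Regular Simplex Minimizes Supervised Contrastive Losses under Long-Tailed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Class imbalance changes which representations a contrastive loss prefers. Jeong, Sohn, and Lee (2026) proved that, under imbalance, the regular simplex minimizes neither the supervised contrastive loss (SCL) nor the balanced contrastive loss (BCL), whereas it is the only optimal geometry of their fully balanced loss (FBCL). We derive all three results from one identity, which writes a loss as its value at the simplex, plus a linear term, plus a nonnegative remainder of second order. For FBCL, the linear term is nonnegative. For SCL and BCL, rotating one class makes it negative to first order. The proof uses the scalar Jensen inequality once and holds at every temperature.

## 1 Introduction

Supervised contrastive learning (Khosla et al., 2020) attracts features with the same label and repels the others. On balanced data, its optimum maps the classes to the vertices of a regular simplex (Graf et al., 2021). BCL (Zhu et al., 2022) was designed to retain this geometry on long-tailed data.

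Jeong et al. (2026) showed that both losses lose the simplex under imbalance, and that giving every class of anchors the same total weight in BCL restores it. Their proof has four lemmas and three propositions. It bounds each loss by a nonlinear function of the class centers, solves the Lagrange conditions of that function, and transfers the conclusion back to the features. The FBCL result takes five applications of Jensen's inequality, each with its own equality condition.

In this paper, we compare each loss directly with its value at the simplex. The key choice is to apply Jensen's inequality under the softmax distribution that an anchor sees *at the simplex*. This treats positives and negatives together and leaves a linear expression. Because the inequality is exact to first order, it can disprove optimality as well as prove it.

Our contributions are the following:

- We give a self-contained proof of Theorems 1–3 of Jeong et al. (2026), including the minimum value and the equality case, from one elementary lemma.
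- The same proof shows that their necessary condition for simplex optimality is sufficient, and bounds the intra-class variances by the excess FBCL loss.

## 2 Related Work

**Optimality of the Regular Simplex.** Graf et al. (2021) and Lu and Steinerberger (2022) apply Jensen's inequality repeatedly and finish by expanding the squared norm of a sum. We use that last step too. Jiang et al. (2023, Theorem 2) give a compact argument for convex losses with sampled negatives and equiprobable classes. Li et al. (2026) obtain the simplex, at every temperature, for a variant of FBCL in which the anchor counts among its own positives.

Two earlier ideas are closest to our lemma. The first is to use an affine lower bound that is tight at the expected optimum. This is classical in energy minimization (see Cohn and Kumar, 2007), and Fang et al. (2021) and Zhu et al. (2021) use it for cross-entropy. The second is the entropic bound for soft-label contrastive losses of Vock et al. (2026), whose equality case fixes all similarities up to a constant. Our remainder is a gap of that kind. Hard-label losses do not attain their entropic bound, and our linear term accounts for the difference between hard and soft labels.

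**Contrastive Geometry under Class Imbalance.** Kini et al. (2024) give three-class examples in which the simplex does not minimize SCL. Behnia and Thrampoulidis (2024) and Nguyen et al. (2026) describe imbalanced optima through convex programs over Gram matrices. Jeong et al. (2026) exclude the simplex for arbitrary unequal class sizes through a first-order condition. The pair weights $W_{yk}$ below are, up to a common factor, the quantities in that condition.

## 3 Preliminaries

Let $Z=(z_1,\dots,z_B)$ be unit vectors in $\mathbb R^h$ with labels $y_i\in[K]$, where $3\le K\le h+1$. Class $k$ has index set $\mathcal B_k$, size $B_k$, and mean $\bar z_k$. We assume $B_1\ge\dots\ge B_K\ge2$. The temperature $\tau>0$ is arbitrary; Jeong et al. (2026) take $\tau=1$.

We write $\operatorname{avg}_{i\in y}$ for the average over anchors $i\in\mathcal B_y$. Given an anchor $i$, we write $\operatorname{avg}_{j\in k}$ for the average over $j\in\mathcal B_k\setminus\{i\}$. The sum $\sum_{y\ne k}$ runs over ordered pairs of distinct classes.

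**Definition 1 (Contrastive losses).** For positive weights $a_y$ and $w_{yk}$, let

$$
\mathcal L(Z)=\sum_y a_y\operatorname*{avg}_{i\in y}\ell^{(i)},\qquad
\ell^{(i)}=\log\Big(\sum_k w_{yk}\operatorname*{avg}_{j\in k}e^{z_i\cdot z_j/\tau}\Big)-\operatorname*{avg}_{j\in y}\frac{z_i\cdot z_j}{\tau}. \tag{1}
$$

Splitting the logarithm of the quotient in the usual definitions gives the following cases.

| Loss | $a_y$ | $w_{yy}$ | $w_{yk}$ for $k\ne y$ |
|---|---|---|---|
| SCL (Khosla et al., 2020) | $B_y/B$ | $B_y-1$ | $B_k$ |
| BCL (Zhu et al., 2022) | $B_y/B$ | $1$ | $1$ |
| FBCL (Jeong et al., 2026) | $1/K$ | $1$ | $1$ |

**Definition 2 (Regular simplex).** Unit vectors $\zeta_1,\dots,\zeta_K$ form a regular simplex if $\zeta_y\cdot\zeta_k=-1/(K-1)$ for all $y\ne k$. They then sum to zero, since $\|\sum_k\zeta_k\|^2=K-K=0$. We call the configuration $z_i^*=\zeta_{y_i}$ a *collapsed simplex*, and fix one such configuration $Z^*$.

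## 4 Representation Geometry from a Single Identity

Section 4.1 states the identity and applies it to SCL and BCL. Section 4.2 applies it to FBCL. Section 4.3 gives two by-products that the main results do not need.

### 4.1 Expansion of contrastive objectives at the simplex

Measure the departure of $Z$ from the simplex by

$$
\Delta_{ij}=\frac{z_i\cdot z_j-z_i^*\cdot z_j^*}{\tau},\qquad
D_{yk}=\operatorname*{avg}_{i\in y}\operatorname*{avg}_{j\in k}\Delta_{ij}.
$$

At $Z^*$, a negative pair has $q=\exp\big(-\frac{K}{(K-1)\tau}\big)<1$ times the exponentiated similarity of a positive pair. An anchor of class $y$ therefore assigns the classes the softmax probabilities

$$
p_{yy}=\frac{w_{yy}}{\Gamma_y},\qquad p_{yk}=\frac{q\,w_{yk}}{\Gamma_y}\quad(k\ne y),\qquad
\text{where }\ \Gamma_y=w_{yy}+q\sum_{k:\,k\ne y}w_{yk}.
$$

For BCL and FBCL, every $\Gamma_y$ equals $\Gamma=1+(K-1)q$.

**Lemma 1.** *We have $\mathcal L(Z^*)=\sum_y a_y\log\Gamma_y$ and*

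$$
\mathcal L(Z)-\mathcal L(Z^*)=\sum_{y\ne k}a_y\,p_{yk}\,(D_{yk}-D_{yy})+R, \tag{2}
$$

*where $R\ge0$, and $R=O(\max_{i,j}\Delta_{ij}^2)$ as $\Delta\to0$. Moreover, $R=0$ if and only if, for each $i$, the value $\Delta_{ij}$ is the same for all $j\ne i$.*

The proof is in Appendix A.1. Rotating class 2 away from the largest class and toward the smallest gives our first result.

**Theorem 1 (SCL and BCL).** *If $B_1>B_K$, then $Z^*$ is not a stationary point of $\mathcal L_{\rm SCL}$ or of $\mathcal L_{\rm BCL}$ on $(\mathbb S^{h-1})^B$. In particular, it minimizes neither loss, even locally.*

This recovers Theorems 1 and 2 of Jeong et al. (2026). The proof is in Appendix A.2.

### 4.2 The fully balanced objective

For FBCL, all the coefficients in Eq. (2) are equal, which makes the linear term nonnegative.

**Theorem 2 (FBCL).** *For all class sizes and all $Z\in(\mathbb S^{h-1})^B$,*

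$$
\mathcal L_{\rm FBCL}(Z)\ \ge\ \log\Big(1+(K-1)\exp\Big(-\frac{K}{(K-1)\tau}\Big)\Big),
$$

*with equality if and only if $Z$ is a collapsed simplex.*

This recovers Theorem 3 of Jeong et al. (2026). The proof is in Appendix A.3. Their three theorems also contain assertions about class-level lower bounds, which Appendix A.4 reads off from ours.

### 4.3 General weights and intra-class variance

For $y\ne k$, let $W_{yk}=a_yp_{yk}+a_kp_{ky}$. This is the total coefficient of $D_{yk}=D_{ky}$ in Eq. (2).

**Corollary 1.** *For any loss in Definition 1, the following are equivalent: (i) $Z^*$ is a global minimizer; (ii) $Z^*$ is stationary; (iii) all $W_{yk}$ are equal. When these hold, every global minimizer is a collapsed simplex.*

Thus the necessary condition in Lemma 2 of Jeong et al. (2026) is also sufficient. In particular, the simplex minimizes SCL or BCL exactly when the classes have equal sizes.

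**Corollary 2.** *With $V_y=\operatorname{avg}_{i\in y}\|z_i-\bar z_y\|^2$,*

$$
\mathcal L_{\rm FBCL}(Z)-\log\Gamma\ \ge\ \frac{q}{\tau\Gamma}\Big(\sum_y V_y+\frac1K\Big\|\sum_y\bar z_y\Big\|^2\Big).
$$

Jeong et al. (2026) compute the variance penalty of the alignment term alone. Corollary 2 concerns the entire loss, and its coefficient does not depend on the class sizes. Wang et al. (2026) give related approximate-collapse results for other contrastive objectives. Both corollaries are proved in Appendix B.

## 5 Discussion

The five Jensen steps of Jeong et al. (2026) average over positives, negatives within a class, anchors, negative classes, and anchor classes. Lemma 1 replaces them by one step. Its equality condition yields class collapse and all the angles together. For SCL and BCL, one rotation replaces the gradient computation, the Lagrange multipliers, and the linear independence argument.

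The shortest other route to Theorem 2 that we know adapts Jiang et al. (2023). It first applies Jensen's inequality to the averages inside the logarithm in Eq. (1). It then symmetrizes over the negative classes and applies a multivariate Jensen inequality, using the strict convexity of $\log(1+\sum_k e^{t_k})$. Our proof needs only the strict concavity of the logarithm, and the same step also gives Theorem 1.

The proof of Theorem 2 applies unchanged when the averages include $j=i$, which is the softmax loss of Li et al. (2026). We have not compared it with the proof in their supplement. Like Jeong et al. (2026), we assume that all classes are present and that $K\le h+1$.

## 6 Conclusion

Whether the regular simplex minimizes a loss of the form (1) is decided by the linear part of the loss at the simplex. Equal pair weights make that part nonnegative everywhere, and unequal pair weights give a direction of descent. The results for SCL, BCL, and FBCL follow by computing these weights.

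## Appendix A: Proofs of the main results

### A.1 The expansion at the simplex

**Proof of Lemma 1.** Fix an anchor $i\in\mathcal B_y$. Draw a class $k$ with probability $p_{yk}$, draw $j$ uniformly from $\mathcal B_k\setminus\{i\}$, and set $X=\Delta_{ij}$. Every $j\ne i$ has positive probability.

The quantity $e^{z_i\cdot z_j/\tau}$ equals $e^{1/\tau}e^{\Delta_{ij}}$ for a positive pair and $q\,e^{1/\tau}e^{\Delta_{ij}}$ for a negative pair. Substituting into Eq. (1), the terms $1/\tau$ cancel, and

$$
\ell^{(i)}=\log\Gamma_y+\Big(\mathbb EX-\operatorname*{avg}_{j\in y}\Delta_{ij}\Big)+r_i,\qquad r_i=\log\mathbb Ee^X-\mathbb EX.
$$

By Jensen's inequality, $r_i\ge0$, with equality exactly when $X$ is constant. Taylor expansion gives $r_i=O(\max_j\Delta_{ij}^2)$.

Since $\sum_kp_{yk}=1$, the bracket averages over $i\in\mathcal B_y$ to $\sum_{k:\,k\ne y}p_{yk}(D_{yk}-D_{yy})$. Multiply by $a_y$, sum over $y$, and set $R=\sum_ya_y\operatorname{avg}_{i\in y}r_i$. At $Z^*$ we have $\Delta=0$, so only $\sum_ya_y\log\Gamma_y$ remains. ∎

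### A.2 The simplex does not minimize SCL or BCL

**Proof of Theorem 1.** Let $v$ be the unit vector in the direction $\zeta_K-\zeta_1$. By Definition 2, $v\cdot\zeta_K=-v\cdot\zeta_1=:c>0$, and $v$ is orthogonal to every other vertex, including $\zeta_2$. Obtain $Z_t$ from $Z^*$ by moving all of class 2 to the unit vector $\zeta_2\cos t+v\sin t$.

Up to $O(t^2)$, we have $D_{2K}=D_{K2}=ct/\tau$ and $D_{21}=D_{12}=-ct/\tau$, and all other entries of $D$ vanish. Also $\Delta=O(t)$, so Lemma 1 gives

$$
\mathcal L(Z_t)-\mathcal L(Z^*)=-\frac{ct}{\tau}\,(W_{21}-W_{2K})+O(t^2),\qquad W_{yk}=a_yp_{yk}+a_kp_{ky}. \tag{3}
$$

It suffices to show that $W_{21}>W_{2K}$.

For BCL this is immediate from $W_{2k}=q(B_2+B_k)/(B\Gamma)$.

For SCL, $W_{2k}=\frac{qB_2}{B}\big(\frac{B_k}{\Gamma_2}+\frac{B_k}{\Gamma_k}\big)$ and $\Gamma_k=(1-q)B_k+qB-1$. Hence

$$
W_{21}-W_{2K}=\frac{qB_2(B_1-B_K)}{B}\Big(\frac1{\Gamma_2}+\frac{qB-1}{\Gamma_1\Gamma_K}\Big).
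$$

The bracket is positive, because $\Gamma_1\ge\Gamma_2$ and $\Gamma_K>B_K-1\ge1$ give $1/\Gamma_2>1/(\Gamma_1\Gamma_K)$. ∎

### A.3 The simplex is the only optimal geometry of FBCL

**Proof of Theorem 2.** For FBCL, Lemma 1 reads

$$
\mathcal L_{\rm FBCL}(Z)-\log\Gamma=\frac{q}{K\Gamma}\Big(\sum_{y\ne k}D_{yk}-(K-1)\sum_yD_{yy}\Big)+R. \tag{4}
$$

Positive pairs have $\tau\Delta_{ij}=z_i\cdot z_j-1\le0$, so $D_{yy}\le0$. For the negative pairs,

$$
\tau\sum_{y\ne k}D_{yk}=\sum_{y\ne k}\Big(\bar z_y\cdot\bar z_k+\frac1{K-1}\Big)=\Big\|\sum_y\bar z_y\Big\|^2+\sum_y\big(1-\|\bar z_y\|^2\big)\ge0. \tag{5}
$$

Thus $\mathcal L_{\rm FBCL}(Z)\ge\log\Gamma$, and every collapsed simplex attains this value.

Conversely, equality forces $R=0$ and every $D_{yy}=0$. The first says that, for each anchor $i$, the value $\Delta_{ij}$ is the same for all $j\ne i$. The second says that $\Delta_{ij}=0$ on positive pairs. Every anchor has a positive, so $\Delta=0$. That is, $z_i\cdot z_j$ equals $1$ within classes and $-1/(K-1)$ across classes, so $Z$ is a collapsed simplex. ∎

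### A.4 The class-level statements

The class-level lower bounds of Jeong et al. (2026) are, at $\tau=1$, the functions

$$
\mathcal{LB}(\xi)=\sum_ya_y\log\Big(w_{yy}+\sum_{k:\,k\ne y}w_{yk}\,e^{(\xi_y\cdot\xi_k-1)/\tau}\Big).
$$

For unit vectors $\xi_y$, this is Eq. (1) evaluated at $z_i=\xi_{y_i}$. The path $Z_t$ consists of such configurations, so Eq. (3) shows that $\zeta$ is neither stationary nor minimal for $\mathcal{LB}_{\rm SCL}$ or $\mathcal{LB}_{\rm BCL}$. Theorem 2 shows that $\zeta$ minimizes $\mathcal{LB}_{\rm FBCL}$ on $(\mathbb S^{h-1})^K$, and hence is stationary there.

The FBCL minimum is unchanged if we allow $\|\xi_y\|\le1$. Indeed, pad each $\xi_y$ to unit length using its own new coordinate, a lifting that Jeong et al. also use. This preserves $\mathcal{LB}$, and Theorem 2 applies in dimension $h+K$.

## Appendix B: Proofs of the corollaries

**Proof of Corollary 1.** The loss is smooth, so (i) implies (ii).

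Assume (ii). The derivation of Eq. (3) holds for any distinct classes $(y,r,s)$ in place of $(2,1,K)$, so $W_{yr}=W_{ys}$. Since $W$ is symmetric, (iii) follows.

Assume (iii), with common value $\omega>0$. Since $D$ is symmetric, Eq. (2) becomes

$$
\mathcal L(Z)-\mathcal L(Z^*)=\frac\omega2\sum_{y\ne k}D_{yk}-\sum_ya_y(1-p_{yy})D_{yy}+R.
$$

The sign and equality arguments of Appendix A.3 now give (i) and the final assertion. ∎

**Proof of Corollary 2.** We have $V_y=1-\|\bar z_y\|^2$, which is the average of $1-z_i\cdot z_j$ over all $(i,j)\in\mathcal B_y^2$. The number $-\tau D_{yy}$ is the same average with the zero diagonal terms removed, so $-\tau D_{yy}\ge V_y$. Substitute this bound and Eq. (5) into Eq. (4), and use $R\ge0$. ∎
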